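# THE EXACT ADDITIVE INTEGRALITY GAP OF FLOWS AND MATROID INTERSECTION WITH SEVERAL BUDGETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The constrained maximum flow problem with $k$ budgets asks for a flow of largest value subject to $k$ limits on nonnegative linear costs. We prove that if the capacities are integers and the fractional optimum is $v^*$, then some integer flow of value at least $\lfloor v^*\rfloor-k+1$ respects every budget. This bound is attained for every $k$. It follows from a rounding theorem for two arbitrary matroids, which also shows that the worst-case additive integrality gap of weighted matroid intersection with $k$ budgets is exactly $k$ times the largest weight. For matchings in general graphs, we place the gap between $k$ and $2k$ times the largest weight. These roundings take polynomial time for fixed $k$. For flows and matchings with unrestricted $k$, we give a polynomial algorithm that loses $O(k^2)$ units of flow, or $O(k^2)$ times the largest weight.

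Keywords: network flows, budget constraints, matroid intersection, matching, integrality gap, fixed points

## 1 Introduction

The constrained maximum flow problem adds a budget to the classical maximum flow problem. Ahuja and Orlin (1995) solve it by capacity scaling and Çalışkan (2008) by double scaling. Çalışkan (n.d.) proposes a cost scaling algorithm and motivates it with selection problems in which the flow must be integer. With one budget, integrality costs almost nothing: the integer optimum is the fractional optimum rounded down. We determine what it costs with $k$ budgets.

The question has mostly been studied for matchings and matroids, where the loss is measured against the largest weight $W$. Berger et al. (2011) use the gasoline lemma to lose at most $2W$ for matching and matroid intersection with one budget. Grandoni and Zenklusen (2010) lose $kW$ for a single matroid and $6W$ for matchings with two budgets. Grandoni et al. (2014) lose $O(k^2)W$ for matchings with $k$ budgets, using a theorem of Stromquist and Woodall (1985). Hogan et al. (2026) also obtain a quadratic error for colour-balanced matchings. Chekuri et al. (2011) give randomized approximation schemes for matching and matroid intersection with a fixed number of budgets.

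The bibliography of arXiv:2612.47190 lists two recent works whose texts were not available to us, *Linear additive loss in bipartite matching with strict budgets* and *The price of budgets in matroid intersection*. Bounds of order $k$ for those two settings may therefore already be known. Our contribution there is the exact value.

For nonnegative costs and weights, we show that two matroids lose no more in the worst case than one does, namely $kW$ (Theorem 5). For networks with integer capacities, this gives the sharp bound $\lfloor v^*\rfloor-k+1$ (Theorem 6). For general graphs, we reduce the quadratic loss to less than $2kW$ (Theorem 7), which is optimal within a factor of two. Theorems 8 and 9 give the algorithms.

The proof combines a higher-dimensional form of the gasoline lemma with a price equilibrium argument in the manner of Debreu (1956). The complexes we use were suggested by the break divisors of An et al. (2014), although we need no result about them.

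## 2 Problem Description

Let $G=(N,A)$ be a directed network with source $s$, sink $t$ and nonnegative integer capacities $u_{ij}$. There are $k\ge1$ nonnegative cost vectors $c^1,\dots,c^k$ and nonnegative budgets $D_1,\dots,D_k$. The fractional problem is:

$$\max\ v \tag{1}$$

$$\text{s.t.}\quad \sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=\begin{cases}v& i=s\\-v& i=t\\0&\text{otherwise}\end{cases}\qquad\forall i\in N \tag{2}$$

$$c^rx\le D_r\qquad r=1,\dots,k \tag{3}$$

$$0\le x_{ij}\le u_{ij}\qquad\forall (i,j)\in A \tag{4}$$

Its optimal value is $v^*$. The integer problem also requires $x$ to be integer.

We also consider a ground set $E$ with nonnegative costs $c^r$, weights $0\le w_e\le W$, and a family of feasible sets. The family consists of the common independent sets of two matroids, or of the matchings of a graph. The fractional problem maximizes $wx$ over the convex hull of the feasible sets, subject to Eq. 3. The *additive integrality gap* is the fractional optimum minus the integer optimum.

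We identify sets with their incidence vectors and write $m$ for the number of arcs, elements or edges. In algorithmic statements, the data are rational and matroids are given by independence oracles.

## 3 Motivation

An agency that selects activities or trains employees usually has separate limits on money, staff time and equipment. Each limit adds a budget to the flow model, and the agency needs to know how much of the fractional optimum it can realize.

Each budget can cost one unit. Join $s$ to $t$ by $k$ parallel arcs of unit capacity. Let arc $r$ cost $1$ in budget $r$ and nothing in the others, and set $D_r=1-\delta$ with $0<\delta\le1$. Then $v^*=k(1-\delta)$, and the only feasible integer flow is zero. For $\delta=1/k$, the integer optimum equals $\lfloor v^*\rfloor-k+1$. As $\delta\to0$, the gap tends to $k$. Replacing the arcs by $k$ disjoint edges of weight $W$ gives a gap tending to $kW$ for matchings and for matroid intersection.

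A loss linear in $k$ is also computationally unavoidable. It is NP-complete to decide whether some $s$–$t$ path meets two budgets (Grandoni and Zenklusen, 2010). Place $\lfloor k/2\rfloor$ copies of such an instance in parallel, each with its own two budgets and a unit-capacity entrance. The integer optimum is $\lfloor k/2\rfloor$ or $0$. For $k\ge2$, it is therefore NP-hard to guarantee an additive error below $\lfloor k/2\rfloor$.

The usual argument of discarding the fractional part of a basic solution gives no upper bound in terms of $k$. Even with one budget, that part can be an arbitrarily long alternating cycle.

## 4 Preliminaries

The *base polytope* of a matroid is the convex hull of its bases. The *independence polytope* is defined in the same way. The *direction space* of a polytope is the linear span of the differences of its points.

**Theorem 1 (Edmonds (1970)).** *For two matroids on $E$, the intersection of the independence polytopes is the convex hull of the common independent sets. The intersection of the base polytopes is the convex hull of the common bases.*

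**Lemma 1.** *Every nonempty face of a base polytope is the base polytope of a matroid on the same ground set. Its direction space is $\{g: g(K)=0\text{ for every connected component }K\text{ of that matroid}\}$.*

Proof: See Fujishige (2005), Section 3.3.

Let $P$ be the intersection of the base polytopes of $M_1$ and $M_2$, and let $F$ be a nonempty face of $P$. Let $M_i^F$ be the matroid of the smallest face of the base polytope of $M_i$ that contains $F$. Its bases are bases of $M_i$.

**Definition 1 (Face Network).** *The network $\Gamma(F)$ has a left node for each component of $M_1^F$ and a right node for each component of $M_2^F$. These are the outer nodes. An element $e$ in the components $L_e$ and $R_e$ contributes two inner nodes $p_e,q_e$ and three arcs*
$$e_1=(L_e,p_e),\qquad e_2=(p_e,q_e),\qquad e_3=(q_e,R_e).$$

The arc set $\bar E=E\times\{1,2,3\}$ does not depend on $F$. For $z\in\mathbb R^E$, let $\bar z\in\mathbb R^{\bar E}$ equal $z_e$ on all three arcs of $e$. Cycles and connectivity in $\Gamma(F)$ ignore arc directions. The *cycle space* is the space of real circulations.

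A relative interior point of $F$ is relatively interior to the base polytopes of both $M_1^F$ and $M_2^F$. The direction space of $F$ is thus the intersection of theirs. By Lemma 1,

$$\text{the cycle space of }\Gamma(F)\text{ is }\{\bar g: g\text{ lies in the direction space of }F\}. \tag{5}$$

A nonempty compact set is *acyclic* if it has the rational Čech homology of a point. Compact star-shaped sets are acyclic. We use two classical results from topology.

**Theorem 2 (Vietoris–Begle).** *Let $f:X\to Y$ be a continuous surjection between compact metric spaces. If $Y$ and all the sets $f^{-1}(y)$ are acyclic, then $X$ is acyclic.*

Proof: See Begle (1950).

**Theorem 3 (Eilenberg and Montgomery (1946)).** *Let $Q\subset\mathbb R^n$ be nonempty, compact and convex. Let $T$ assign an acyclic subset of $Q$ to each point of $Q$, and let $T$ have a closed graph. Then $z\in T(z)$ for some $z\in Q$.*

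## 5 The Admissible Complex

In this section and the next, $x$ is a point of $P$ and the costs $c^1,\dots,c^k$ may have *arbitrary signs*. For each vector of prices on the budgets, we construct a set of nearly integer solutions whose priced cost is at most that of $x$.

Fix $\epsilon>0$ and choose $\gamma^1,\dots,\gamma^k\in\mathbb R^{\bar E}$ with
$$0<\gamma^r(e_1)<\epsilon,\qquad |\gamma^r(e_2)-c^r_e|<\epsilon,\qquad -\epsilon<\gamma^r(e_3)<0. \tag{6}$$
We require the choice to be *generic*: the matrix $(\gamma^rg^l)_{r,l}$ is nonsingular for any $k$ linearly independent vectors $g^1,\dots,g^k\in\{0,\pm1\}^{\bar E}$. This is possible, since it only excludes the zeros of finitely many nonzero polynomials.

Let $\Delta=\{\lambda\in\mathbb R^k_{\ge0}:\sum_r\lambda_r=1\}$. For $\lambda\in\Delta$, put $\gamma^\lambda=\sum_r\lambda_r\gamma^r$. Let $F=F(\lambda)$ be the face of $P$ on which $\gamma^\lambda\bar z$ is minimized, and let $\Gamma=\Gamma(F)$. By Eq. 5, $\gamma^\lambda$ vanishes on the cycle space of $\Gamma$. Hence there are node *heights* $h$ with
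$$h(j)-h(i)=\gamma^\lambda(i,j)\qquad\text{for every arc }(i,j).$$
They are unique up to a constant on each connected component.

**Definition 2 (Peaks and Basins).** *A node is a peak if it lies on a cycle that has no higher node. A basin is a connected component of the subgraph induced by $\{i:h(i)\le\theta\}$, for some $\theta$.*

By Eq. 6, an outer node is lower than all its neighbors, so every peak is an inner node. Any two basins are nested or disjoint. On a single cycle, a peak is the starting point supplied by the gasoline lemma.

We call $\xi\in\{0,1\}^{\bar E}$ a *corner*. Its *imbalance* $ex(i)$ at node $i$ is the net inflow of $\xi-\bar B$ at $i$, where $B$ is a vertex of $F$. By Eq. 5, the choice of $B$ does not matter. In particular,
$$ex(p_e)=\xi(e_1)-\xi(e_2),\qquad ex(q_e)=\xi(e_2)-\xi(e_3).$$
For a node set $K$, write $ex(K)=\sum_{i\in K}ex(i)$.

**Definition 3 (Admissibility).** *A corner $\xi$ is admissible for $\lambda$ if:*

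*(A1) $\{e:\xi(e_1)=1\}$ is independent in $M_1^F$, and $\{e:\xi(e_3)=1\}$ is spanning in $M_2^F$;*

*(A2) $ex(i)\ge0$ for every inner node $i$ that is not a peak;*

*(A3) $ex(K)\ge0$ for every basin $K$.*

*The admissible complex $C(\lambda)$ is the union of the faces of the cube $[0,1]^{\bar E}$ whose corners are all admissible.*

The corner $\bar B$ is admissible for every vertex $B$ of $F$, so $C(\lambda)$ is nonempty.

## 6 Analysis of the Complex

We need four properties of $C(\lambda)$: its points are cheap, it has few peaks, it has a closed graph as a function of $\lambda$, and it is acyclic.

**Lemma 2.** *Every $\xi\in C(\lambda)$ satisfies $\gamma^\lambda\xi\le\gamma^\lambda\bar x$.*

Proof: By linearity, we may assume that $\xi$ is an admissible corner. Let $\theta_1<\dots<\theta_l$ be the distinct heights, and let $S_j=\{i:h(i)\le\theta_j\}$. Each $S_j$ is a disjoint union of basins, so $ex(S_j)\ge0$. Also, $ex(S_l)=0$. Summation by parts gives
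$$\gamma^\lambda(\xi-\bar B)=\sum_ih(i)\,ex(i)=-\sum_{j<l}(\theta_{j+1}-\theta_j)\,ex(S_j)\le0.$$
Finally, $\gamma^\lambda\bar B\le\gamma^\lambda\bar x$ because $B\in F(\lambda)$. □

**Lemma 3.** *For every $\lambda\in\Delta$, there are at most $k-1$ peaks.*

Proof: Call a maximal set of nodes of equal height in one connected component a *level*. Let $\mu$ be the dimension of the cycle space of $\Gamma$. Merge each level into one node and keep all arcs. The number of components does not change, so the new cycle space has dimension
$$d=\mu+\sum_{\text{levels }L}(|L|-1).$$
The heights are still well defined, so $\gamma^\lambda$ vanishes on this space. The space has a basis of $\{0,\pm1\}$ vectors, and $\lambda\ne0$. Genericity therefore gives $d\le k-1$.

From each level that contains a peak, choose one peak and a cycle on which it is highest. List these cycles by increasing height of the chosen peak. Each cycle passes through a node that lies on no earlier cycle, namely its peak. The cycles are thus linearly independent, and at most $\mu$ levels contain peaks. The number of peaks is then at most $\mu+\sum_L(|L|-1)=d$. □

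**Lemma 4.** *The map $\lambda\mapsto C(\lambda)$ has a closed graph.*

Proof: The cube has finitely many faces. It therefore suffices to show that if $\lambda_n\to\lambda$ and a corner $\xi$ is admissible for all $\lambda_n$, then it is admissible for $\lambda$.

Pass to a subsequence along which $F(\lambda_n)$ is a fixed face $F'$, and the heights $h_n$ compare in a fixed way within each component of $\Gamma'=\Gamma(F')$. By continuity, $F'\subseteq F=F(\lambda)$. The bases of $M_i^{F'}$ are then bases of $M_i^F$, so (A1) holds for $\lambda$.

By Lemma 1, the components of $M_i^{F'}$ refine those of $M_i^F$. Hence $\Gamma$ arises from $\Gamma'$ by a map $\sigma$ that merges outer nodes and fixes all arcs and inner nodes. A height difference within a component is the signed cost of a path. For $i$ and $j$ in one component of $\Gamma'$, taking limits gives
$$h_n(j)\le h_n(i)\ \text{ implies }\ h(\sigma j)\le h(\sigma i). \tag{7}$$

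A cycle of $\Gamma'$ on which $i$ is highest maps to a closed trail of $\Gamma$ on which $i$ is highest. That trail contains a cycle through $i$. Every peak of $\Gamma'$ is thus a peak of $\Gamma$, and (A2) holds for $\lambda$.

Now let $K$ be a basin of $\Gamma$. For $i\in\sigma^{-1}(K)$, let $K_i$ be the basin of $\Gamma'$ that contains $i$ at threshold $h_n(i)$. The set $\sigma(K_i)$ is connected and contains $\sigma i$. By Eq. 7, it has no node higher than $\sigma i$, so it lies in $K$. Hence $\sigma^{-1}(K)$ is the disjoint union of the maximal sets $K_i$. If we measure imbalances in both networks against the same vertex of $F'$, then $ex(K)$ is the sum of the imbalances of these sets. It is therefore nonnegative, which proves (A3). □

We prove acyclicity in a more general form that allows induction. Consider a directed multigraph without loops, and a vector $\xi$ that assigns a value in $[0,1]$ to each arc. An arc $(i,j)$ *points to* $j$ if its value is $1$, points to $i$ if its value is $0$, and points nowhere otherwise. Let $\delta(K)$ be the set of arcs with exactly one end in $K$.

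A *requirement* on $K$ is a family of subsets of $\delta(K)$ that is closed under taking supersets. The vector $\xi$ *meets* it if the set of arcs of $\delta(K)$ that point into $K$ belongs to the family.

**Lemma 5.** *Let the nodes be linearly ordered. Suppose that each requirement in a given system is on a set of one of two types:*

*(a) a connected component of the subgraph induced by an initial segment of the order;*

*(b) a single node that is not the last node, in this order, of any cycle.*

*Then the set $X$ of vectors that meet all the requirements is empty or acyclic.*

Proof: The set $X$ is a union of closed faces of a cube, so it is compact. We use induction on the number of nodes. With no nodes, $X$ is a point.

Assume that $X$ is nonempty, and let $v$ be the last node. A set of type (a) that contains $v$ is a whole component of the graph, so no arc leaves it. Its requirement holds for every vector and can be dropped. Each remaining requirement either avoids $v$ or is a type (b) requirement on $\{v\}$.

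For $z\in[0,1]^{\delta(v)}$, let $X_z$ be the set of vectors on the other arcs that, together with $z$, meet all the requirements avoiding $v$. It is defined by requirements of types (a) and (b) on the graph with $v$ deleted. By induction, it is empty or acyclic. Moreover, $X_z$ depends only on the set of arcs that point away from $v$ under $z$, and it grows with that set.

Let $Y$ be the projection of $X$ onto the coordinates in $\delta(v)$. The fiber over $z\in Y$ is $X_z$. By Theorem 2, it is enough to show that $Y$ is star-shaped.

Suppose first that there is no requirement on $\{v\}$. Then $Y=\{z:X_z\ne\emptyset\}$. This set is star-shaped about the corner at which all arcs point away from $v$.

Suppose now that there is a requirement on $\{v\}$. Then $v$ lies on no cycle, so its arcs lead to distinct components of the graph with $v$ deleted. Every other set that carries a requirement is connected and lies in one such component. Thus $X_z$ is a product over these components. The factor reached by an arc $\alpha\in\delta(v)$ depends only on whether $\alpha$ points away from $v$.

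Let $R$ be the set of arcs whose factor is empty unless they point away from $v$. Then $z\in Y$ if and only if the arcs of $R$ point away from $v$ and $z$ meets the requirements on $\{v\}$. This set is star-shaped about the corner at which the arcs of $R$ point away from $v$ and all other arcs point to $v$. □

**Lemma 6.** *The complex $C(\lambda)$ is acyclic.*

Proof: Order the nodes of $\Gamma$ by nondecreasing height. Basins are of type (a). Nodes that are not peaks, including all outer nodes, are of type (b).

A matroid is the direct sum of its components, so (A1) splits into one condition per outer node. At a left node, the elements whose arcs do not point to it must be independent. At a right node, the elements whose arcs point to it must span its component. For any node set $K$, the inequality $ex(K)\ge0$ says that at least a prescribed number of arcs of $\delta(K)$ point into $K$. So (A1)–(A3) are all requirements.

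A vector meets a requirement exactly when all corners of the smallest cube face containing it do, since one of those corners points every fractional arc of $\delta(K)$ out of $K$. Hence $C(\lambda)$ is the set $X$ of Lemma 5, and it is nonempty. □

These lemmas give the rounding theorem.

**Theorem 4.** *Let $x$ lie in the base polytopes of two matroids $M_1,M_2$ on $E$, and let $c^1,\dots,c^k\in\mathbb R^E$ with $k\ge1$. Then there are $y\in[0,1]^E$ and $Z_1,Z_2\subseteq E$ with $|Z_1|+|Z_2|\le k-1$ such that:*

*(i) $c^ry\le c^rx$ for every $r$;*

*(ii) $\{e:y_e>0\}\setminus Z_1$ is independent in $M_1$;*

*(iii) $\{e:y_e=1\}\cup Z_2$ is spanning in $M_2$.*

Proof: For $\xi\in[0,1]^{\bar E}$, let $\Lambda(\xi)$ be the set of $\lambda\in\Delta$ that maximize $\gamma^\lambda(\xi-\bar x)$. This set is nonempty, compact and convex, and $\Lambda$ has a closed graph. By Lemmas 4 and 6, Theorem 3 applies to the map
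$$(\lambda,\xi)\mapsto\Lambda(\xi)\times C(\lambda)$$
on $\Delta\times[0,1]^{\bar E}$. At a fixed point $(\lambda,\xi)$, Lemma 2 gives
$$\max_r\gamma^r(\xi-\bar x)=\gamma^\lambda(\xi-\bar x)\le0.$$

Set $y_e=\xi(e_2)$. By Eq. 6, $c^ry\le c^rx+6m\epsilon$ for every $r$. Let $Z_1=\{e:p_e\text{ is a peak}\}$ and $Z_2=\{e:q_e\text{ is a peak}\}$. Lemma 3 gives $|Z_1|+|Z_2|\le k-1$.

The corners $\lceil\xi\rceil$ and $\lfloor\xi\rfloor$ are admissible. If $y_e>0$ and $e\notin Z_1$, then (A2) at $p_e$ gives $\lceil\xi(e_1)\rceil=1$. So (A1) implies (ii). If $\lfloor\xi(e_3)\rfloor=1$ and $e\notin Z_2$, then (A2) at $q_e$ gives $y_e=1$. So (A1) implies (iii).

Now let $\epsilon\to0$ along a sequence on which $y$ converges and the sets $Z_1$, $Z_2$, $\{e:y_e>0\}$ and $\{e:y_e=1\}$ are constant. In the limit, the third set can only shrink and the fourth can only grow. The limit therefore satisfies (i)–(iii). □

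**Corollary 1.** *Theorem 4 also holds with equality in (i) and with the bound $|Z_1|+|Z_2|\le k$. The vector $y$ then has at most $k$ fractional entries.*

Proof: Apply the theorem with the additional cost $-\sum_rc^r$. Both matroids have rank $\rho=x(E)$. By (ii) and (iii), $y$ has at most $\rho+|Z_1|$ positive entries and at least $\rho-|Z_2|$ entries equal to $1$. □

## 7 Integrality Bounds and Algorithms

From here on, the budget costs are again nonnegative. The example of Section 3 shows that the bounds in the next two theorems cannot be improved.

**Theorem 5.** *Let $x$ lie in the independence polytopes of two matroids, and let $c^1,\dots,c^k\ge0$.*

*(a) Some common independent set $I$ has $c^r(I)\le c^rx$ for all $r$, and $|I|\ge\lfloor x(E)\rfloor-k+1$.*

*(b) If $0\le w_e\le W$ for all $e$, some common independent set $I$ has $c^r(I)\le c^rx$ for all $r$, and $w(I)\ge wx-kW$.*

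Proof: (a) Let $\rho=\lfloor x(E)\rfloor$. Scale $x$ down so that $x(E)=\rho$, and truncate both matroids to rank $\rho$. Then $x$ lies in both base polytopes, and Theorem 4 applies.

The set $S=\{e:y_e=1\}\setminus Z_1$ is independent in $M_1$. Its rank in $M_2$ is at least $\rho-|Z_1|-|Z_2|\ge\rho-k+1$. Let $I$ be a maximal subset of $S$ that is independent in $M_2$. Since $I\le y$ and the costs are nonnegative, $c^r(I)\le c^rx$.

(b) Add to both matroids a coloop with zero weight and zero costs. Give it the value that raises $x(E)$ to the next integer $\rho$. Apply (a) with the additional nonnegative cost $W-w_e$. We obtain $|I|\ge\rho-k$ and $W|I|-w(I)\le W\rho-wx$. Hence $w(I)\ge wx-kW$. Finally, discard the added element. □

**Theorem 6.** *With integer capacities and $k\ge1$ nonnegative cost vectors, the constrained maximum flow problem has a feasible integer flow of value at least $\lfloor v^*\rfloor-k+1$.*

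Proof: Scale an optimal flow down to a flow $x$ of value $\rho=\lfloor v^*\rfloor$. Let $A'$ be the set of arcs with fractional flow, and let $f_a$ be the fractional part of $x_a$. For each $a=(i,j)\in A'$, create two elements:

- $a^+$, placed at node $j$, with value $f_a$ and the costs of $a$;
- $a^-$, placed at node $i$, with value $1-f_a$ and zero costs.

The total value $d_i$ placed at node $i$ is an integer, because the net inflow of $x$ at $i$ is an integer. Let $M_1$ allow at most one element per arc, and let $M_2$ allow at most $d_i$ elements at each node $i$. Theorem 5(a) gives a common independent set $I$ that leaves at most $k-1$ arcs of $A'$ unrepresented.

Put $y_a=\lceil x_a\rceil$ if $a^+\in I$, and $y_a=\lfloor x_a\rfloor$ for all other arcs. Then $0\le y\le u$ and $c^ry\le c^rx$. Add $a^-$ to $I$ for each unrepresented arc. The net inflow $b_i$ of $y-x$ at node $i$ equals the number of chosen elements at $i$, minus $d_i$. At most $k-1$ elements were added, so
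$$\sum_i\max\{b_i,0\}\le k-1.$$

Decompose $y$ into cycles and unit paths that lead from nodes with net outflow to nodes with net inflow. At least $\rho-b_s$ paths start at $s$. At most $\sum_{i\ne s,t}\max\{b_i,0\}$ of them end at a node other than $t$. At least $\rho-k+1$ paths therefore run from $s$ to $t$. Their sum is at most $y$, so it respects all capacities and budgets. □

A general graph is not a matroid intersection, but the union of two matchings is bipartite. Merging matchings one pair at a time would lose $kW$ in each merge. The algorithm of Figure 1 instead performs all the merges of a round in one instance, so that they share a single loss of $kW$. The resulting geometric series is reminiscent of the halving argument of Stromquist and Woodall (1985).

Figure 1: The algorithm *merge_matchings*

```
algorithm merge_matchings
begin
  write x as the average of x^1, ..., x^T, where T is a power of two
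    and each x^j is a convex combination of two matchings;
  loop
    apply Theorem 5(b) to (x^1, ..., x^T) on the disjoint union of
      their supports, obtaining matchings J_1, ..., J_T;
    if T = 1 then return J_1;
    set T := T/2;
    set x^j := (J_(2j-1) + J_(2j))/2 for j = 1, ..., T;
  end loop
end
```

**Theorem 7.** *Let $x$ be a convex combination of matchings of any graph, let $c^1,\dots,c^k\ge0$, and let $0\le w_e\le W$ with $W>0$. Some matching $J$ has $c^r(J)\le c^rx$ for all $r$, and $w(J)>wx-2kW$.*

Proof: Write $x$ as a convex combination of $T$ matchings, where $T$ is a power of two and zero coefficients are allowed. The first line of Figure 1 is the alias method of Walker (1977). Take all of the smallest coefficient and fill it up to $1/T$ from the largest. This defines $x^1$ and leaves $T-1$ coefficients of total $(T-1)/T$, so the step can be repeated.

In each round, the disjoint union of the supports is bipartite, and its matchings are the common independent sets of two partition matroids. Give each copy of an edge its original weight and costs. By Theorem 5(b), the sum of the $J_j$ costs no more than the sum of the $x^j$ in any budget, and it weighs at most $kW$ less. The average therefore loses at most $kW/T$ in weight. The total loss is at most $kW(1+\frac12+\dots+\frac1T)<2kW$. □

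The fixed point is needed only to prove existence. For fixed $k$, the solution can be found by enumeration.

**Theorem 8.** *The solutions in Theorems 5, 6 and 7 can be computed deterministically in time $m^{O(k)}$ times a polynomial in the input size.*

Proof: The other statements reduce to Theorem 5(a) on ground sets of polynomial size. For Theorem 7, we first decompose $x$ into at most $m+1$ matchings. This step, and the linear programs and submodular minimizations below, take polynomial time (Grötschel et al., 1988).

After scaling and truncation, compute a vertex $x'$ of $\{z\in P:c^rz\le c^rx\text{ for all }r\}$. The smallest face $F$ of $P$ that contains $x'$ has dimension at most $k$. Two elements lie in the same component of $M_i^F$ exactly when no set $S$ with $x'(S)=\operatorname{rank}_{M_i}(S)$ contains just one of them. We can therefore construct $\Gamma(F)$ by submodular minimization. View the three arcs of each element as one edge. By Eq. 5, at most $k$ edges lie outside a spanning forest.

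Theorem 5(a), applied to $M_1^F$, $M_2^F$ and $x'$, shows that a suitable set $I$ exists that is independent in both face matroids. At each outer node $K$, the degree $|I\cap K|$ is at most the integer $x'(K)$. The shortfalls sum to at most $k-1$ on each side, so there are at most $(m+1)^{2k-2}$ possible degree vectors.

The degrees and the choice of edges outside the forest determine $I$, by removing leaves one at a time. It remains to test at most $2^k(m+1)^{2k-2}$ candidates. □

For unrestricted $k$, we refine the solution in stages. The case $b=2$ below follows the interval-halving idea of Alon and Graur (2020).

**Theorem 9.** *Let $k$ be part of the input, let $m\ge2$, and put $\ell=k\min\{k,\log m\}$. In polynomial time, one can find a feasible integer flow of value $v^*-O(\ell)$. In the setting of Theorem 7, one can find in polynomial time a matching with costs at most those of $x$ and weight $wx-O(\ell)W$.*

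Proof: For flows, split node $i$ of $M_2$ in the proof of Theorem 6 into $d_i$ copies and spread the values evenly. This gives a bipartite matching problem with unit weights and $O(m^2)$ edges. For matchings, use Figure 1 with the following rounding in place of Theorem 5(b). It thus suffices to treat a disjoint union of paths and even cycles, whose number of edges we again call $m$.

Label the edges alternately odd and even. Then $x_e=\tau_e$ on odd edges and $x_e=1-\tau_e$ on even edges, where $\tau$ is constant on each component. The costs and the weight are $q=k+1$ affine functions of $\tau$, and we keep their values fixed.

A *break* is a pair of adjacent edges with different values of $\tau$. Discarding all fractional edges and one edge per break leaves a matching, and each discarded edge loses at most $W$. We therefore need only $O(\ell)$ breaks and fractional edges.

We maintain *blocks* of consecutive edges on which $\tau$ is constant, starting with the components. Passing to a basic solution in the block values leaves at most $q$ blocks fractional. In one stage, cut each fractional block into at most $b$ pieces of nearly equal length. Then choose new piece values such that:

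- the $q$ functions keep their values;
- at most $q$ pieces are fractional;
- the value changes at most $5q$ times between consecutive pieces of a block.

The fractional pieces become the next blocks. Each stage adds $O(q)$ breaks. After $\lceil\log_bm\rceil$ stages, the fractional blocks are single edges.

If $q\ge\log_2m$, take $b=2$. Any basic solution then satisfies the three conditions, and $O(\log m)$ stages suffice.

Otherwise, take $b=\lceil m^{1/q}\rceil$, so that $q$ stages suffice. To see that suitable values exist, represent a block with $p$ pieces and value $\tau$ by a cycle with $2p$ edges. Its odd edges have value $\tau$ and carry the signed coefficients of the pieces. Its even edges have value $1-\tau$ and zero coefficients. These values form a fractional perfect matching, and Corollary 1 gives a vector $y$ with at most $q$ fractional edges.

Let $S=\{e:y_e=1\}$, and let $\rho$ be the number of nodes on each side, so that $\rho-|Z_2|\le|S|\le\rho+|Z_1|$. By (ii), the degrees of $S$ on the left exceed $1$ by at most $|Z_1|$ in total. Hence at most $q$ left nodes are uncovered. By (iii), at most $|Z_2|$ right nodes are uncovered. Hence at most $q$ right nodes are covered twice. Including the ends of fractional edges, at most $5q$ nodes are exceptional. The two odd edges beside an even edge have equal values unless that even edge has an exceptional end. So the odd entries of $y$ satisfy the three conditions.

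To find such values, enumerate the positions of the changes, the fractional pieces and the integer values of the remaining runs, and solve a linear program for each choice. There are at most $qb$ pieces, so the number of choices is $b^{O(q)}$. This is polynomial, since $b^q\le2^qm\le m^2$. The numbers stay of polynomial size, because each stage can take a basic solution of a system in the original data with all other entries of $\tau$ equal to $0$ or $1$. □

## 8 Conclusion

We have determined the exact worst-case price of integrality under $k$ nonnegative budgets. It is one unit per budget for maximum flows with integer capacities, and one largest weight per budget for the intersection of two matroids. For general matchings we have determined it within a factor of two.

Two questions remain open. We do not know whether the bound $kW$ holds in nonbipartite graphs. We also do not know whether a loss of $O(k)$ can be achieved in polynomial time when $k$ is part of the input.

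## References

*Achieving fairness with hard constraints in scheduling, matching, and matroid intersection.* arXiv:2612.47190.

R.K. Ahuja and J.B. Orlin. A capacity scaling algorithm for the constrained maximum flow problem. *Networks*, 25:89–98, 1995.

N. Alon and A. Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613, 2020.

Y. An, M. Baker, G. Kuperberg, and F. Shokrieh. Canonical representatives for divisor classes on tropical curves and the matrix–tree theorem. *Forum of Mathematics, Sigma*, 2:e24, 2014.

E.G. Begle. The Vietoris mapping theorem for bicompact spaces. *Annals of Mathematics*, 51:534–543, 1950.

A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128:355–372, 2011.

C. Çalışkan. A double scaling algorithm for the constrained maximum flow problem. *Computers and Operations Research*, 35(4):1138–1150, 2008.

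C. Çalışkan. A new polynomial algorithm for the constrained maximum flow problem. Utah Valley University, n.d.

C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms*, 2011.

G. Debreu. Market equilibrium. *Proceedings of the National Academy of Sciences*, 42:876–878, 1956.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

S. Eilenberg and D. Montgomery. Fixed point theorems for multi-valued transformations. *American Journal of Mathematics*, 68:214–222, 1946.

S. Fujishige. *Submodular Functions and Optimization*. Elsevier, second edition, 2005.

F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.

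F. Grandoni and R. Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

E. Hogan, A. Scott, and D. Tsarev. Colour-balanced subgraphs. arXiv:2604.09449, 2026.

W. Stromquist and D.R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 108:241–248, 1985.

A.J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 3:253–256, 1977.
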